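\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lsq}{\ell_{\mathrm{sq}}}
\newcommand{\Rb}{\bar R}

\title{On the price of a general purpose likelihood\\ for Regression and Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a likelihood family must be if one maximum likelihood fit is to serve several target metrics on data that need not come from the family. For the square loss alone, or the absolute loss alone, one parameter is enough. We prove that, for responses in $[0,1]$, a family whose post-hoc predictions have excess risk at most $\epsilon$ for both must have $\ell_1$ metric entropy $\Omega(\epsilon^{-1/2})$. The bound is tight: we construct a family of entropy $O(\epsilon^{-1/2})$ that serves the square loss and every quantile loss. An extra factor $\sqrt{\log(1/\epsilon)}$ suffices for all convex Lipschitz losses. When $\epsilon=0$ and the response takes finitely many values, the only closed family with a member of full support that serves both metrics is the set of all distributions.
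\end{abstract}

\section{Introduction}

A regression or forecasting model is often judged by more than one metric. A demand forecast, for instance, may be scored by its squared error, its absolute error and a few quantile losses. These call for different predictions: the conditional mean, the median and other quantiles.

\citet{awasthi} compare two ways of producing them. \emph{Target Metric Optimization} (TMO) trains one model for each metric. \emph{Maximum Likelihood Estimation} (MLE) fits one conditional distribution from a family $\cF$ and reads every prediction from it. They prove that when the data come from $\cF$, the MLE competes with any estimator, at a cost governed by the size $T$ of an $\ell_1$ cover of the family. Since the true family is seldom known, they propose a general purpose mixture with six outputs. In their experiments a single fit of this mixture often matches or beats TMO across metrics.

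It is natural to try to improve their theory so that it covers this proposal. One would like a small family whose single fit matches TMO on the usual metrics, whatever the distribution of the response. For one metric such families are classical: a Gaussian likelihood recovers the mean, and a Laplace likelihood the median, even when the likelihood is wrong. Two metrics ask for only two numbers, so one might expect a few more parameters to suffice. We show that they do not, even with unlimited data and exact optimization.

We make three \emph{contributions}.

{\bf Lower Bound:~} In Section~\ref{sec:lower} we prove that matching TMO to within $\epsilon$ on the square loss and on any one quantile loss requires $T\ge\exp(c/\sqrt\epsilon)$. For either metric alone, $T=O(\log(1/\epsilon))$ is enough. We assume no smoothness, convexity or bound on the densities, and the family may be discrete, continuous or mixed.

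{\bf Exact Consistency:~} In the same section we show that a compact family which gets both metrics exactly right contains every distribution that is absolutely continuous with respect to one of its members. For bounded counts this leaves only the saturated model. For continuous responses it leaves no compact family at all.

{\bf Matching Constructions:~} In Section~\ref{sec:upper} we give a family with $\log T=O(\epsilon^{-1/2})$ for the square loss and all quantile losses, and a slightly larger one for all convex Lipschitz losses. Thus the second metric already costs nearly as much as all of these together.

\section{Prior Work on Misspecified MLE}

Under standard conditions, the MLE converges to the member of the family that is closest to the data distribution in KL-divergence \citep{huber,white}. \citet{gmt} showed that linear exponential families are the likelihoods for which this limit always has the right conditional mean. \citet{komunjer} obtained the analogue for one quantile with the tick-exponential families. These two characterizations are the results closest to ours. Each concerns exact consistency for a single target within a regular parametric family. We treat the two targets jointly, allow an error $\epsilon$, and range over arbitrary compact families.

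The mean and a quantile are jointly elicitable, by adding their losses \citep{gneiting,fissler}. So there is no obstacle to training a model with two outputs. The obstacle we find arises when the training loss must be the negative log-density of the same distribution from which the predictions are read.

Omniprediction \citep{omni} also asks for one model that serves many losses. For responses in $[0,1]$, \citet{gopalan} show that $\tilde\Theta(\epsilon^{-2/3})$ linear statistics are necessary and sufficient to approximate all convex Lipschitz functions uniformly. Their lower bound already applies to the absolute loss, which has a one-parameter likelihood, so it does not bound the size of a likelihood family.

The competitive analysis of \citet{awasthi} extends that of \citet{acharya}. Limits of plug-in and maximum likelihood estimators in well-specified models are given by \citet{han} and \citet{aolaritei}. Those limits come from sampling noise, whereas ours persists at the population level. We know of no earlier bound that forces the dimension of a likelihood family to grow with the accuracy for a fixed pair of metrics.

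\section{Limits on the Competitiveness of MLE}
\label{sec:lower}

We first define what it means for a family to match TMO under misspecification, and then state the lower bounds.

{\bf Notation:~} Distributions are Borel probability measures on $[0,1]$. We write $f(h)=\int h\,df$ for a function $h$, $f[0,s]$ for the mass of $[0,s]$, and $m(f)$ for the mean. A \emph{family} $\cF$ is a nonempty set of distributions that is compact in the $\ell_1$ (total variation) norm $\|\cdot\|_1$. This includes finite sets and $\ell_1$-continuous images of compact parameter sets. Let $T_\delta(\cF)$ be the least size of a subset of $\cF$ that is within $\ell_1$ distance $\delta$ of every member. For $\tau\in(0,1)$ and a prediction $a\in[0,1]$, the square loss and the quantile loss are
\[
\lsq(y,a)=(y-a)^2,\qquad \ell_\tau(y,a)=\tau(y-a)_++(1-\tau)(a-y)_+ .
\]
The absolute loss is $2\ell_{1/2}$.

{\bf Safe Families:~} Let $\kl(P;\cF)=\min_{f\in\cF}\kl(P;f)$. The minimum is attained by lower semicontinuity. When it is finite, we call a minimizer a \emph{best fit} to $P$. This is the MLE with unlimited data. The post-hoc prediction $a_\ell(f)$ minimizes $\mathbb E_f\,\ell(y,a)$ over $a$, with ties broken by any fixed rule. Its excess risk under $P$ is
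\[
\cE_\ell(f;P)=\mathbb E_P\,\ell(y,a_\ell(f))-\min_a\mathbb E_P\,\ell(y,a).
\]

\begin{definition}
\label{def:safe}
A family $\cF$ is $\epsilon$-safe for a set of losses if every $P$ with $\kl(P;\cF)<\infty$ has a best fit $f$ such that $\cE_\ell(f;P)\le\epsilon$ for all losses $\ell$ in the set.
\end{definition}

In regression, $P$ is the conditional law of the response at a covariate $x$, and the output layer of the model selects a member of $\cF$. If the model can represent every map from covariates to outputs, population MLE selects a best fit at each $x$, while population TMO has zero excess risk. So $\epsilon$ measures how far MLE can fall behind TMO. Our lower bounds already hold with a constant covariate, where TMO computes a sample mean and a sample quantile.

One metric is cheap. The following is a compact version of the constructions of \citet{gmt} and \citet{komunjer}, proved in Appendix~\ref{app:single}.

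\begin{proposition}
\label{prop:single}
Let $\epsilon,\delta\in(0,1/2]$. For $\lsq$ alone, and for each $\ell_\tau$ alone, there is an $\epsilon$-safe one-parameter family of positive densities with $T_\delta=O(\delta^{-1}\log(1/\epsilon))$.
\end{proposition}

{\bf Two Target Metrics:~} A family consisting of one point mass is safe for the empty reason that it fits no other data. We exclude such cases with a weak condition on the support. Our main result is the following.

\begin{theorem}
\label{thm:lower}
For every $\tau\in(0,1)$ there are $c,\delta_0,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Let $\cF$ be $\epsilon$-safe for $\{\lsq,\ell_\tau\}$, and suppose that some member of $\cF$ gives positive mass to every open interval of length $\sqrt\epsilon$ in $[0,1]$. Then
\[
\log T_\delta(\cF)\ \ge\ \frac{c}{\sqrt\epsilon}\qquad\text{for all }0<\delta\le\delta_0 .
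\]
\end{theorem}

The scale $\delta_0$ does not depend on $\epsilon$. The family therefore has exponentially many members at constant distance from one another. At $\epsilon=0$ we can say more.

\begin{theorem}
\label{thm:exact}
Let $\cF$ be $0$-safe for $\{\lsq,\ell_\tau\}$. If $f\in\cF$ and $P\ll f$, then $P\in\cF$. Consequently every member of $\cF$ has finite support.
\end{theorem}

The proofs are in Appendices~\ref{app:tilt} and~\ref{app:lower}. The idea is easiest to see for $\epsilon=0$ and the median. To get the mean right near a member $f$, the family must contain the tilts $e^{ty}f$, suitably normalized. To get the median right, it must also allow a jump in the log-density at the median of $f$. A tilt moves the median to a point of our choice, and we add a jump there. That jump remains when the next tilt moves the median away. After $K$ rounds we can reach $2^{\Omega(K)}$ different shapes. The main work is to show that for $\epsilon>0$ each round costs only $O(\sqrt\epsilon)$ in KL-divergence, and that these costs add up without compounding.

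{\bf Parametric Families:~} Theorem~2 of \citet{awasthi} takes parameters in a ball of radius $w$ in $\mathbb R^d$ and assumes $\kl(f_\theta;f_{\theta'})\le L\|\theta-\theta'\|_2$. By Pinsker's inequality, this implies the continuity condition below.

\begin{corollary}
\label{cor:param}
Let $\cF=\{f_\theta:\theta\in\Theta\}$ satisfy the hypotheses of Theorem~\ref{thm:lower}. Suppose that $\Theta$ lies in a ball of radius $w$ in $\mathbb R^d$ and $\|f_\theta-f_{\theta'}\|_1^2\le2L\|\theta-\theta'\|_2$. Then, for some $c'>0$ depending only on $\tau$,
\[
\epsilon\ \ge\ \frac{c'}{d^2\log^2(2+wL)} .
\]
\end{corollary}

Indeed, a net of $\Theta$ at radius $\delta_0^2/(2L)$ gives $T_{\delta_0}\le(1+4wL/\delta_0^2)^d$.

\section{Families that Match the Lower Bound}
\label{sec:upper}

We give two constructions. Both contain the uniform distribution, so they satisfy the support condition of Theorem~\ref{thm:lower}. In both, the risk bound holds for every best fit.

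\subsection{The Mean and All Quantiles}

A histogram with $k$ equal bins has excess square loss at most $1/k^2$. Its excess quantile loss, however, can be of order $1/k$ when $P$ is concentrated inside one bin. We therefore split the bins recursively, as in a P\'olya tree \citep{lavine}, and put an $\ell_1$ budget on the imbalance of the splits at each depth. The budgets decrease fast enough that the entropy stays $O(k)$.

\begin{theorem}
\label{thm:upper}
For every $\epsilon\in(0,1/2]$ there is a family that is $\epsilon$-safe for $\{\lsq\}\cup\{\ell_\tau:0<\tau<1\}$ and satisfies $\log T_\delta=O(\delta^{-1}\epsilon^{-1/2})$ for all $\delta\in(0,1]$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. For fixed $\tau$ and $\delta\le\delta_0$, the least value of $\log T_\delta$ among the families in Theorem~\ref{thm:lower} is thus $\Theta(\epsilon^{-1/2})$.

\subsection{All Convex Lipschitz Metrics}

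The second family consists of densities whose logarithm is a difference of convex Lipschitz functions. Its analysis, in Appendix~\ref{app:convex}, uses the link between regularized likelihoods and approximate moment matching that is familiar from maximum entropy estimation \citep{dudik}.

\begin{theorem}
\label{thm:convex}
For every $\epsilon\in(0,1/2]$ there is a family that is $\epsilon$-safe for the set of all continuous losses that are convex and $1$-Lipschitz in $y$, and satisfies $\log T_\delta=O\big(\sqrt{\log(1/\epsilon)/(\delta\epsilon)}\big)$ for all $\delta\in(0,1]$.
\end{theorem}

\section{Consequences for the Choice of Likelihood}

{\bf Mixture Likelihoods:~} Corollary~\ref{cor:param} does not depend on how a family is built. Choosing better mixture components cannot remove the error floor while the number of parameters and their range and regularity stay bounded. The proof of Theorem~\ref{thm:lower} uses a sample point only through the value $y\in[0,1]$. It therefore applies unchanged when the family is fitted to an unbounded response $\tilde y\ge0$, as with negative binomial and Pareto components, and the metrics are computed on the capped response $y=\min(\tilde y/B,1)$.

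{\bf Discussion:~} A small likelihood family can serve many metrics when it describes the data well, and our results are consistent with the experiments of \citet{awasthi}. They show that such success has to depend on the data. A guarantee for all distributions costs entropy $\Theta(\epsilon^{-1/2})$ as soon as a quantile is required along with the mean, while TMO needs two outputs. Appendix~\ref{app:lim} discusses the scope of this conclusion.

\begin{thebibliography}{99}
\small
\bibitem[Acharya et~al.(2017)]{acharya} J.~Acharya, H.~Das, A.~Orlitsky and A.~T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. \emph{ICML}, 2017.
\bibitem[Aolaritei et~al.(2025)]{aolaritei} L.~Aolaritei, M.~I. Jordan, R.~Pathak and A.~Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354, 2025.
\bibitem[Awasthi et~al.(2021)]{awasthi} P.~Awasthi, A.~Das, R.~Sen and A.~T. Suresh. On the benefits of maximum likelihood estimation for regression and forecasting. arXiv:2106.10370, 2021.
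\bibitem[Bony(1969)]{bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier}, 19, 1969.
\bibitem[Brezis(1970)]{brezis} H.~Brezis. On a characterization of flow-invariant sets. \emph{Comm. Pure Appl. Math.}, 23, 1970.
\bibitem[Bronshtein(1976)]{bronshtein} E.~M. Bronshtein. $\epsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem[Dud\'ik et~al.(2007)]{dudik} M.~Dud\'ik, S.~J. Phillips and R.~E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{JMLR}, 8, 2007.
\bibitem[Fissler and Ziegel(2016)]{fissler} T.~Fissler and J.~F. Ziegel. Higher order elicitability and Osband's principle. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Gneiting(2011)]{gneiting} T.~Gneiting. Making and evaluating point forecasts. \emph{JASA}, 106, 2011.
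\bibitem[Gopalan et~al.(2022)]{omni} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan and U.~Wieder. Omnipredictors. \emph{ITCS}, 2022.
\bibitem[Gopalan et~al.(2024)]{gopalan} P.~Gopalan, P.~Okoroafor, P.~Raghavendra, A.~Shetty and M.~Singhal. Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645, 2024.
\bibitem[Gourieroux et~al.(1984)]{gmt} C.~Gourieroux, A.~Monfort and A.~Trognon. Pseudo maximum likelihood methods: Theory. \emph{Econometrica}, 52, 1984.
\bibitem[Han(2020)]{han} Y.~Han. On the high accuracy limitation of adaptive property estimation. arXiv:2008.11964, 2020.
\bibitem[Huber(1967)]{huber} P.~J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Fifth Berkeley Symposium}, 1967.
\bibitem[Komunjer(2005)]{komunjer} I.~Komunjer. Quasi-maximum likelihood estimation for conditional quantiles. \emph{J. Econometrics}, 128, 2005.
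\bibitem[Lavine(1992)]{lavine} M.~Lavine. Some aspects of P\'olya tree distributions for statistical modelling. \emph{Ann. Statist.}, 20, 1992.
\bibitem[White(1982)]{white} H.~White. Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50, 1982.
\end{thebibliography}

\appendix

\section{Safe Families are Nearly Closed under Tilting}
\label{app:tilt}

Fix $\tau$ and write $\eta=\sqrt\epsilon>0$. For a bounded measurable $h$, let $f^h=e^hf/f(e^h)$. We use two standard identities. The first is
\begin{equation}
\label{eq:tilt}
\kl(R;f^h)=\kl(R;f)-R(h)+\log f(e^h).
\end{equation}
The second says that for $\Rb=\vartheta R+(1-\vartheta)R'$ with $0<\vartheta<1$,
\begin{equation}
\label{eq:mix}
\vartheta\,\kl(R;f)+(1-\vartheta)\,\kl(R';f)=\kl(\Rb;f)+\text{const},
\end{equation}
where the constant is finite and does not depend on $f$. We also use Pinsker's inequality: $\|P-f\|_1^2\le2\kl(P;f)$, and hence $|P(\psi)-f(\psi)|^2\le\frac12\kl(P;f)$ when $0\le\psi\le1$.

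\begin{lemma}
\label{lem:risk}
Suppose that $\cE_{\lsq}(f;Q)\le\eta^2$ and $\cE_{\ell_\tau}(f;Q)\le\eta^2$. Then $|m(Q)-m(f)|\le\eta$, and for $s\in[\eta,1-\eta]$,
\[
f[0,s]<\tau\ \Longrightarrow\ Q[0,s-\eta]\le\tau+\eta,\qquad
f[0,s]>\tau\ \Longrightarrow\ Q[0,s+\eta]\ge\tau-\eta .
\]
\end{lemma}

\begin{proof}
The excess square loss is $(m(Q)-m(f))^2$. For the quantile loss,
\begin{equation}
\label{eq:pin}
\mathbb E_Q\,\ell_\tau(y,a)-\mathbb E_Q\,\ell_\tau(y,a')=\int_{a'}^a(Q[0,u]-\tau)\,du ,
\end{equation}
and the prediction $a=a_{\ell_\tau}(f)$ satisfies $f[0,a)\le\tau\le f[0,a]$. If $f[0,s]<\tau$, then $a>s$, and $Q[0,s-\eta]>\tau+\eta$ would make \eqref{eq:pin} exceed $\eta^2$ at $a'=s-\eta$. If $f[0,s]>\tau$, then $a\le s$, and we argue in the same way with $a'=s+\eta$.
\end{proof}

Safety concerns best fits only. The next lemma extends its reach by showing that the minimizer of a \emph{penalized} likelihood is the best fit to an explicit distribution.

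\begin{lemma}
\label{lem:test}
Let $R$ be a distribution and $\Psi:\cF\to\mathbb R$. Suppose that $f$ minimizes $\kl(R;\cdot)+\Psi$ over $\cF$, with a finite value. Let $z$ be a bounded measurable function with $f(z)=0$ and $z\le M-3$, such that
\[
\Psi(f')\le\Psi(f)+f'(z)+\kl(f;f')\qquad\text{for all }f'\in\cF .
\]
Then $Q=(R+(M-1-z)f)/M$ is a distribution, and $f$ is its unique best fit.
\end{lemma}

\begin{proof}
The measure $Q$ is nonnegative and has mass one. It is a mixture of $R$ and a distribution with bounded density with respect to $f$, so $\kl(Q;f)<\infty$. Let $f'\ne f$ be a member with $\kl(Q;f')<\infty$. Since $MQ\ge R+2f$, identity \eqref{eq:mix} shows that $\kl(R;f')$ and $\kl(f;f')$ are finite. Hence $u=\log(f'/f)$, defined through densities with respect to $f+f'$, is integrable under $R$ and $f$. We have
\begin{align*}
R(u)&\le\Psi(f')-\Psi(f)\le f'(z)+\kl(f;f'),\\
2f(u)&=-2\kl(f;f'),\\
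f\big((M-3-z)u\big)&\le\int(M-3-z)\,d(f'-f)=-f'(z).
\end{align*}
The first line uses the minimality of $f$. The third uses $\log x\le x-1$ and $M-3-z\ge0$. Adding the three lines gives
\[
M\big(\kl(Q;f)-\kl(Q;f')\big)=MQ(u)\le-\kl(f;f')<0.\qedhere
\]
\end{proof}

The main lemma says that tilting a member of a safe family by a step function gives almost no gain in likelihood over the family itself. We prove it by following a distance to $\cF$ along a path and differentiating at nearest points. This device comes from the study of flow-invariant sets \citep{bony,brezis}.

\begin{lemma}
\label{lem:main}
For $0<\gamma\le\frac12\min(\tau,1-\tau)$ there are $b\in(0,\frac12]$ and $C\ge1$, depending only on $\gamma$, with the following property. Let $\cF$ be $\eta^2$-safe for $\{\lsq,\ell_\tau\}$. Let $f_0\in\cF$ and $s_1<\dots<s_K$ satisfy
\[
f_0[0,s_1-\gamma]\ge\gamma,\qquad f_0[s_K+\gamma,1]\ge\gamma .
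\]
Suppose that the windows $N_j=[s_j-\eta,s_j+\eta]$ are disjoint, and let $N$ be their union. Let $g=\sum_{j=1}^Ka_j\one_{[0,s_j]}$ satisfy $\|g\|_\infty\le b$. Then for every distribution $R$ with $\kappa:=K\eta+f_0(N)+R(N)\le1/C$,
\[
\kl(R;\cF)\le\kl(R;f_0^g)+C\kappa .
\]
\end{lemma}

\begin{proof}
Choose $t_0>0$ such that $6e^{2-t_0\gamma}/\gamma<\gamma/2$, and set
\begin{gather*}
\Lambda=e^{t_0+2},\qquad M=\Lambda+4,\qquad \vartheta=\frac{\gamma^2}{36(t_0+3)},\qquad C_1=\frac{9M\Lambda^2}{\gamma^3},\\
C_2=M(1+3C_1)+2C_1+(M+2)\Lambda,\qquad b=\frac1{2C_2},\qquad C=\frac{12+4C_1+t_0M}{\vartheta}.
\end{gather*}
Since $\eta\le\kappa\le1/C$, we have $2C_1\eta\le\gamma$. In particular every $s_j$ lies in $[\eta,1-\eta]$. Put $\rho_0=f_0^g$ and $\Rb=\vartheta R+(1-\vartheta)\rho_0$, and note that $f_0/e\le\rho_0\le ef_0$. We may assume
\begin{equation}
\label{eq:wlog}
\kl(R;\rho_0)<\infty\qquad\text{and}\qquad\kl(R;\cF)\ge\kl(R;\rho_0),
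\end{equation}
since otherwise there is nothing to prove.

\emph{The Potential:} A \emph{state} is a pair $(h,v)$ of the following kind. The function $h$ is measurable with values in $[-\frac12,\frac32]$. The function $v$ equals $\psi-p$, where $p\in[\gamma,1-\gamma]$ and $\psi$ is nonincreasing, equal to $1$ on $[0,s_1]$ and equal to $0$ on $(s_K,1]$. States form a convex set. For each state define
\[
J(f,t)=\kl(\Rb;f^{h+ty})-\kl(\Rb;\rho_0)+f(v)^2,\qquad V(h,v)=\min_{f\in\cF,\ |t|\le t_0}J(f,t).
\]
The minimum is attained by compactness, and it is finite because $J(f_0,0)$ is finite. The term $f(v)^2$ will steer the quantile of the minimizer.

\emph{Locating the Minimizers:} Consider a state with $V\le\vartheta$ and a minimizer $(f,t)$. Write $\varphi=h+ty$, $\rho=f^\varphi$ and $A=f(v)$. The oscillation of $\varphi$ is at most $t_0+2$, so $f/\Lambda\le\rho\le\Lambda f$. By \eqref{eq:mix},
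\[
J(f,t)=\vartheta\big(\kl(R;\rho)-\kl(R;\rho_0)\big)+(1-\vartheta)\kl(\rho_0;\rho)+A^2 .
\]
By \eqref{eq:tilt} and \eqref{eq:wlog}, the first term is at least $-\vartheta(t_0+2)$. Therefore
\[
\tfrac12\kl(\rho_0;\rho)+A^2\le\vartheta(t_0+3)=(\gamma/6)^2 .
\]
Pinsker's inequality and $\gamma/e-\gamma/6\ge\gamma/6$ now give
\begin{equation}
\label{eq:ends}
|A|\le\gamma/6,\qquad\rho[0,s_1-\gamma]\ge\gamma/6,\qquad\rho[s_K+\gamma,1]\ge\gamma/6 .
\end{equation}
If $t=t_0$, then $f=\rho^{-\varphi}$ satisfies
\[
f(s_1,1]\le\frac{f(s_1,1]}{f[0,s_1-\gamma]}\le\frac{6e^{2-t_0\gamma}}{\gamma}<\frac\gamma2 .
\]
This gives $A\ge f[0,s_1]-p>\gamma/2$, contrary to \eqref{eq:ends}. If $t=-t_0$, the same computation gives $f[0,s_K]<\gamma/2$ and $A<-\gamma/2$. Hence $|t|<t_0$ and $\partial_tJ=0$, which by \eqref{eq:tilt} means
\begin{equation}
\label{eq:means}
m(\rho)=m(\Rb).
\end{equation}

\emph{Using the Square Loss:} With $t$ fixed, $f$ minimizes $\kl(\Rb;\cdot)+\Psi$, where $\Psi(f')=\log f'(e^\varphi)+f'(v)^2$. Let
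\[
z=\frac{e^\varphi}{f(e^\varphi)}-1+2A(v-A).
\]
Then $f(z)=0$, and $z\le M-3$ because $|A|\le1$ and $|v-A|\le1$. By $\log x\le x-1$ and Pinsker's inequality,
\[
\Psi(f')-\Psi(f)\le f'(z)+\big(f'(\psi)-f(\psi)\big)^2\le f'(z)+\kl(f;f').
\]
Lemma~\ref{lem:test} shows that $f$ is the unique best fit to the distribution $Q$ given by
\begin{equation}
\label{eq:Q}
M(Q-f)=\Rb-\rho-2A(v-A)f .
\end{equation}
Since $\cF$ is safe, Lemma~\ref{lem:risk} applies to $f$ and $Q$. Integrating $y$ against \eqref{eq:Q} and using \eqref{eq:means}, we get $2|A|\,|\mathrm{Cov}_f(\psi,y)|\le M\eta$. As $\psi$ is nonincreasing,
\begin{align*}
-\mathrm{Cov}_f(\psi,y)&=\frac12\iint(\psi(y)-\psi(y'))(y'-y)\,df(y)\,df(y')\\
&\ge2\gamma\,f[0,s_1-\gamma]\,f[s_K+\gamma,1]\ \ge\ 2\gamma\Big(\frac{\gamma}{6\Lambda}\Big)^2 .
\end{align*}
We conclude that every minimizer at a state with $V\le\vartheta$ satisfies
\begin{equation}
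\label{eq:A}
|A|\le C_1\eta .
\end{equation}

\emph{Using the Quantile Loss:} Let $\sigma_j=1$ if $a_j\ge0$ and $\sigma_j=-1$ otherwise. Define
\[
v_j=\one_{[0,s_j]}-(\tau-2C_1\eta\,\sigma_j),\qquad \phi_j=a_j\one_{[0,s_j]}+\one_{N_j}.
\]
Since $2C_1\eta\le\gamma$, each $v_j$ is allowed in a state. Suppose that the state above has $v=v_j$. By \eqref{eq:A},
\[
C_1\eta\le\sigma_j(\tau-f[0,s_j])\le3C_1\eta .
\]
Apply the first implication of Lemma~\ref{lem:risk} if $\sigma_j=1$, and the second if $\sigma_j=-1$. In both cases
\[
\sigma_j(Q-f)[0,s_j]\le(1+3C_1)\eta+Q(N_j).
\]
By \eqref{eq:Q}, $MQ\le\Rb+(M+2)f\le\Rb+(M+2)\Lambda\rho$. Using \eqref{eq:Q} and \eqref{eq:A} again,
\[
\sigma_j(\Rb-\rho)[0,s_j]\le M\sigma_j(Q-f)[0,s_j]+2C_1\eta\le C_2\big(\eta+\Rb(N_j)+\rho(N_j)\big).
\]
Now $|a_j|\le2b=1/C_2$, so
\begin{equation}
\label{eq:step}
(\Rb-\rho)(\phi_j)=a_j(\Rb-\rho)[0,s_j]+\Rb(N_j)-\rho(N_j)\le\eta+2\Rb(N_j).
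\end{equation}
The term $\rho(N_j)$ has cancelled, which is the reason for including $\one_{N_j}$ in $\phi_j$. We therefore need no bound on the mass that $f$ places near its own quantile.

\emph{The Path:} Put $h_j=\sum_{i\ge j}\phi_i$, so that $h_1=g+\one_N$ and $h_{K+1}=0$. The function $\sum_{i\ge j}a_i\one_{[0,s_i]}$ takes only values that $g$ takes. Since the windows are disjoint, $-b\le h_j\le1+b$. Put $v_0=\one_{[0,s_1]}-f_0[0,s_1]$. For $j=1,\dots,K$ in turn, move along the two line segments of states
\[
(h_j,v_{j-1})\ \longrightarrow\ (h_j,v_j)\ \longrightarrow\ (h_{j+1},v_j).
\]
At the start, by \eqref{eq:tilt},
\[
V\le J(f_0,0)=-\Rb(N)+\log\rho_0(e^{\one_N})\le(e-1)\rho_0(N)\le5\kappa .
\]

Parameterize a segment linearly by $u\in[0,1]$. By \eqref{eq:tilt}, the part of $J$ that depends on $u$ is smooth, and its derivative is bounded uniformly in $(f,t)$. So $V$ is Lipschitz in $u$. At an interior point where $V$ is differentiable, $V'=\partial_uJ(f,t)$ for any minimizer $(f,t)$, because the nonnegative function $u\mapsto J(f,t)-V$ vanishes there. As long as $V\le\vartheta$, we obtain for almost every $u$
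\begin{align*}
V'&=2A\,f(v_j-v_{j-1})\le4C_1\eta&&\text{on the first segment, by \eqref{eq:A},}\\
V'&=(\Rb-\rho)(\phi_j)\le\eta+2\Rb(N_j)&&\text{on the second segment, by \eqref{eq:step}.}
\end{align*}
Since $\Rb(N)\le R(N)+ef_0(N)$, these bounds sum over $j$ to at most $(4C_1+6)\kappa$. Thus $V\le(11+4C_1)\kappa$ up to the first time that $V$ reaches $\vartheta$. As $(11+4C_1)\kappa<\vartheta$ and $V$ is continuous, there is no such time. At the end of the path,
\begin{equation}
\label{eq:end}
V(0,v_K)\le(11+4C_1)\kappa .
\end{equation}

\emph{Removing the Linear Tilt:} For $|t|\le t_0$ let $W(t)=\min_{f\in\cF}\kl(\Rb;f^{ty})-\kl(\Rb;\rho_0)$. By \eqref{eq:end}, $W(t)\le(11+4C_1)\kappa$ for some $t$. Given any $t$ and a minimizer $f$, apply Lemma~\ref{lem:test} with $\Psi(f')=\log f'(e^{ty})$ and $z=e^{ty}/f(e^{ty})-1$. It shows that $f$ is the unique best fit to $f+(\Rb-f^{ty})/M$. By Lemma~\ref{lem:risk}, $|m(f^{ty})-m(\Rb)|\le M\eta$. As before, $W$ is Lipschitz and $W'(t)=m(f^{ty})-m(\Rb)$ almost everywhere. Hence $W(0)\le(11+4C_1+t_0M)\kappa\le\vartheta C\kappa$. By \eqref{eq:mix}, some $f\in\cF$ therefore satisfies
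\[
\vartheta\big(\kl(R;f)-\kl(R;\rho_0)\big)+(1-\vartheta)\kl(\rho_0;f)\le\vartheta C\kappa .
\]
Dropping the second term and dividing by $\vartheta$ proves the lemma.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Implied constants in this proof depend only on $\tau$. Put $q=(1-\tau)/16$ and $\gamma=\min(q,\tau/2)$, and take $b$ and $C$ from Lemma~\ref{lem:main}. Let $K=\lfloor c_0/\eta\rfloor$, where $c_0>0$ is a sufficiently small constant depending only on $\tau$. We choose $\epsilon_0$ after $c_0$, small enough that $K\ge12$ and that the estimates below hold.

\emph{A Member with Mass on Both Sides:} Let $G$ have density $\tau/q$ on $[0,q]$ and $(1-\tau)/(1-q)$ on $(q,1]$. Its $\tau$-quantile is $q$ and its mean is at least $8q$. Let $f_*$ be the member given by the support condition. Partition $[0,1]$ into $\lfloor1/\eta\rfloor$ equal intervals $I$, and set
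\[
P_0=\sum_IG(I)\,f_*(\cdot\mid I).
\]
Then $\kl(P_0;f_*)<\infty$. Moreover, $P_0$ and $G$ differ by $O(\eta)$ in their means and in the mass of any interval. Let $f_0$ be a best fit to $P_0$ as in Definition~\ref{def:safe}. By Lemma~\ref{lem:risk}, $m(f_0)\ge7q$, so $f_0[6q,1]\ge q$. Since $P_0[0,2q-\eta]>\tau+\eta$, the same lemma gives $f_0[0,2q]\ge\tau$. Thus $f_0$ meets the mass conditions of Lemma~\ref{lem:main} for any points $s_j\in[3q,5q]$.

\emph{Choosing the Bins:} Let $s_j=3q+2q(j-1+\xi)/K$ for $1\le j\le K$, where $\xi\in[0,1)$. The windows are disjoint if $c_0<q$. For uniformly random $\xi$, a given point lies in $N$ with probability at most $K\eta/q$. So we may fix $\xi$ with $f_0(N)\le c_0/q$. Also $P_0(N)=O(K\eta)=O(c_0)$.

Call the $K-1$ intervals $(s_j,s_{j+1}]$ \emph{bins}. Let $g=b\one_S$, where $S$ is any union of bins. This function has the form required in Lemma~\ref{lem:main}, and $\kappa=O(c_0)$ both for $R=P_0$ and for $R=f_0^g$. For small $c_0$ the lemma gives
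\begin{equation}
\label{eq:use}
\kl(R;\cF)\le\kl(R;f_0^g)+C'c_0\qquad\text{for }R\in\{P_0,f_0^g\},
\end{equation}
where $C'$ depends only on $\tau$.

\emph{Most Bins Carry Mass:} Each bin has $G$-mass $\mu/K$, where $\mu=2q(1-\tau)/(1-q)$. Since $\eta\le c_0/K$, its $P_0$-mass is at least $3\mu/(4K)$ for small $c_0$. Call a bin \emph{light} if its $f_0$-mass is less than $\mu/(4K)$. Suppose that there are $\lambda$ light bins, and let $S$ be their union. Use \eqref{eq:use} with $R=P_0$. Since $\kl(P_0;\cF)=\kl(P_0;f_0)$, identity \eqref{eq:tilt} and $e^b-1\le2b$ give
\[
0\le-bP_0(S)+2bf_0(S)+C'c_0\le-\frac{b\lambda\mu}{4K}+C'c_0 .
\]
Hence $\lambda\le K/4$ for small $c_0$. As $K\ge12$, we can form $r=\lceil K/4\rceil$ disjoint pairs of bins that are not light.

\emph{Packing:} A string $\omega\in\{0,1\}^r$ selects one bin from each pair. Let $g_\omega$ equal $b$ on the selected bins and $0$ elsewhere. Put $Z_\omega=f_0(e^{g_\omega})\le e^b$ and $R_\omega=f_0^{g_\omega}$. By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most a fraction $e^{-r/8}$ of all strings. So there are at least $e^{r/8}$ strings with pairwise distances at least $r/4$.

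Take two of them, named so that $Z_\omega\le Z_{\omega'}$. At least $r/4$ bins are selected by $\omega$ and not by $\omega'$. On these bins, the densities of $R_\omega$ and $R_{\omega'}$ with respect to $f_0$ differ by
\[
\frac{e^b}{Z_\omega}-\frac1{Z_{\omega'}}\ge\frac{e^b-1}{Z_\omega}\ge1-e^{-b}\ge\frac b2 .
\]
Therefore
\[
\|R_\omega-R_{\omega'}\|_1\ge\frac r4\cdot\frac{\mu}{4K}\cdot\frac b2\ge\frac{\mu b}{128}=:5\delta_0 .
\]
The number $\delta_0$ does not depend on $c_0$, so we may require $2C'c_0\le\delta_0^2$. By \eqref{eq:use} with $R=R_\omega$ and Pinsker's inequality, each $R_\omega$ is within $\delta_0$ of a member of $\cF$. This yields at least $e^{r/8}$ members with pairwise distances at least $3\delta_0$. A ball of radius $\delta\le\delta_0$ contains at most one of them. Hence $\log T_\delta(\cF)\ge K/32\ge c_0/(64\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
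Let $f\in\cF$, and let $s\in(0,1)$ not be an atom of $f$. We claim that
\[
S=\{a\in\mathbb R:\ f^{a\one_{[0,s]}}\in\cF\}
\]
is all of $\mathbb R$. This is trivial if $f[0,s]\in\{0,1\}$, so assume otherwise. The set $S$ is closed and contains $0$. Given $a\in S$, let $f_0=f^{a\one_{[0,s]}}$. For some $\gamma>0$, it satisfies the mass conditions of Lemma~\ref{lem:main} with $K=1$ and $s_1=s$. Take $g=a'\one_{[0,s]}$ with $|a'|\le b$, and $R=f_0^g$. The family is $\eta^2$-safe for every $\eta>0$, and $\kappa\to0$ as $\eta\to0$. Hence $\kl(R;\cF)=0$, which means $a+a'\in S$. So $S$ is also open, and the claim follows.

Tilting preserves null sets. By induction, $f^g\in\cF$ for every step function $g$ whose jumps avoid the atoms of $f$. Such functions approximate every continuous function uniformly, and positive continuous functions are dense among the nonnegative functions in $L^1(f)$. Since $\cF$ is closed, it contains every $P\ll f$.

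If $f$ had infinite support, there would be infinitely many disjoint sets of positive mass. Conditioning $f$ on them would give infinitely many members at pairwise distance $2$, contrary to compactness.
\end{proof}

\section{Likelihoods for a Single Metric}
\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
For the square loss, let $f_t$ have density proportional to $e^{ty}$, with $|t|\le k=\epsilon^{-1/2}$. For $t>0$ we have $m(f_t)\ge1-1/t$ and $m(f_{-t})\le1/t$. The expected log-likelihood is concave in $t$, with derivative $m(P)-m(f_t)$. So the best fit either matches the mean, or has $|t|=k$ and misses it by at most $1/k$. Also $\|\partial_tf_t\|_1=\mathbb E_{f_t}|y-m(f_t)|\le\min(1,2/|t|)$. The family is therefore a curve of $\ell_1$ length $O(\log(1/\epsilon))$.

For $\ell_\tau$, let $\zeta=\log(y/(1-y))$ have density $\tau(1-\tau)e^{-\ell_\tau(\zeta,t)}$ under $f_t$, with $|t|\le\log(1/\epsilon)$. Here $\ell_\tau$ is extended to $\mathbb R^2$ by the same formula. The $\tau$-quantile of $\zeta$ under $f_t$ is $t$. A best fit minimizes the convex function $\mathbb E_P[\ell_\tau(\zeta,t)-\ell_\tau(\zeta,0)]$, so its parameter is a $\tau$-quantile of $\zeta$ under $P$, clipped to the allowed range. Clipping moves the prediction for $y$ by at most $\epsilon$, and $\ell_\tau$ is $1$-Lipschitz. Finally $\|f_t-f_{t'}\|_1\le|t-t'|$, so this curve also has length $O(\log(1/\epsilon))$.
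\end{proof}

\section{A Likelihood for the Mean and All Quantiles}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=2^l$ be the least power of two with $6/k^2\le\epsilon$. For $0\le j\le l$, the \emph{cells of depth $j$} partition $[0,1]$ into intervals $[x,x')$ of length $2^{-j}/k$, with the last one closed. Write $I^-$ and $I^+$ for the left and right halves of a cell $I$.

A member of $\cF$ gives arbitrary masses to the $k$ cells of depth $0$. A cell $I$ of depth $j<l$ passes fractions $(1+\theta_I)/2$ and $(1-\theta_I)/2$ of its mass to $I^-$ and $I^+$. The member is uniform on each cell of depth $l$. The constraints are
\[
|\theta_I|\le1,\qquad\sum_{I\text{ of depth }j}|\theta_I|\le B_j:=k\,2^{-j/2}.
\]
This set of distributions is compact.

\emph{The Best Fit:} Up to a constant, the expected log-likelihood under $P$ is
\[
\sum_{I\text{ of depth }0}P(I)\log f(I)+\sum_{j<l}\Gamma_j(\theta),
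\]
where
\[
\Gamma_j(\theta)=\sum_{I\text{ of depth }j}\big[P(I^-)\log(1+\theta_I)+P(I^+)\log(1-\theta_I)\big]
\]
and terms of weight zero are omitted. These parts involve separate variables and constraints. So a best fit $f$ agrees with $P$ on the cells of depth $0$ and maximizes each $\Gamma_j$. Put $e_I=P(I^-)-P(I^+)-\theta_IP(I)$. We claim that for $I$ of depth $j$,
\begin{equation}
\label{eq:cell}
|e_I|\le1/B_j .
\end{equation}
If $|\theta_I|=1$, then $e_I=0$ because $\Gamma_j$ is finite. Otherwise, a small step from $\theta$ toward $\pm B_j$ times the coordinate vector of $I$ is feasible. Optimality, concavity and $\Gamma_j(0)=0$ give
\[
B_j|\partial_I\Gamma_j(\theta)|\le\langle\nabla\Gamma_j(\theta),\theta\rangle\le\Gamma_j(\theta)\le\log2 .
\]
Since $\partial_I\Gamma_j=e_I/(1-\theta_I^2)$, this proves \eqref{eq:cell}.

Let $D(x)=f[0,x)-P[0,x)$ for $x<1$, and $D(1)=0$. At the midpoint of a cell $I$ with endpoints $x<x'$, the value of $D$ is
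\[
\frac{1-\theta_I}2D(x)+\frac{1+\theta_I}2D(x')-\frac{e_I}2 .
\]
Since $D$ vanishes at the endpoints of cells of depth $0$, at endpoints of depth $j$ we have
\begin{equation}
\label{eq:cdf}
|D|\le\sum_{i<j}\frac1{2B_i}\le\frac{2\cdot2^{j/2}}k .
\end{equation}

\emph{Excess Risk:} Agreement at depth $0$ gives $|m(f)-m(P)|\le1/k$, so the excess square loss is at most $1/k^2$. Let $a$ and $a^*$ be $\tau$-quantiles of $f$ and $P$, and suppose first that $a<a^*$. By \eqref{eq:pin}, the excess quantile loss is $\int_a^{a^*}(\tau-P[0,u])\,du$. If $u-a>2^{-j}/k$, there is an endpoint $x$ of depth $j$ in $(a,u)$, and
\[
P[0,u]\ge f[0,x)-|D(x)|\ge\tau-|D(x)| .
\]
The integrand is thus at most $0$ when $u-a>1/k$. It is at most the bound in \eqref{eq:cdf} when $2^{-j}/k<u-a\le2^{1-j}/k$ with $1\le j\le l$, and at most $1$ when $u-a\le1/k^2$. The integral is at most
\[
\frac1{k^2}+\sum_{j=1}^l\frac{2^{-j}}k\cdot\frac{2\cdot2^{j/2}}k\le\frac6{k^2}\le\epsilon .
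\]
If $a>a^*$, use an endpoint $x\in(u,a)$ and $P[0,u]\le f[0,x)+|D(x)|\le\tau+|D(x)|$ in the same way.

\emph{Covering:} For two members, the splits at depth $j$ increase the $\ell_1$ distance between the vectors of cell masses by at most $\max_I|\theta_I-\theta'_I|$. Cover the vectors of masses at depth $0$ to accuracy $\delta/2$, using at most $(1+4/\delta)^k$ points. At depth $j$, round each $\theta_I$ toward zero to a multiple of $\Delta_j=\delta\,2^{-j/4}/16$. This preserves the constraints, and $\sum_j\Delta_j\le\delta/2$.

The rounded parameters at depth $j$ correspond to an integer vector of dimension $n_j=k2^j$ and $\ell_1$ norm at most $m_j=B_j/\Delta_j=16k2^{-j/4}/\delta$. For any $x\in(0,1)$, the number of such vectors is at most
\[
x^{-m_j}\sum_{\nu\in\mathbb Z^{n_j}}x^{\|\nu\|_1}=x^{-m_j}\Big(\frac{1+x}{1-x}\Big)^{n_j}.
\]
With $x=4^{-j}/2$, its logarithm is at most $(2j+1)m_j+\frac32k2^{-j}$. Summing over $j$ gives $\log T_\delta=O(k/\delta)$.
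\end{proof}

\section{A Likelihood for All Convex Lipschitz Metrics}
\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For $B\ge1$, let $\cG$ be the set of differences of two convex $B$-Lipschitz functions on $[0,1]$ that vanish at $0$. It is convex, symmetric, and compact in the supremum norm. Let $\cF$ consist of the densities proportional to $e^g$, for $g\in\cG$.

If $f\propto e^g$ is a best fit to $P$, first-order optimality gives, for every $g'\in\cG$,
\[
(P-f)(g')\le(P-f)(g)=P(\log f)-f(\log f)\le\log\max f\le\log(2eB).
\]
Here $f(\log f)\ge0$ because it is the divergence of $f$ from the uniform distribution. The last step holds because $\log f$ is $2B$-Lipschitz, so $f\ge(\max f)/e$ on an interval of length $1/(2B)$. Taking $g'=\pm B(\ell(\cdot,a)-\ell(0,a))$, we see that the risks of any prediction $a$ under $P$ and $f$ differ by at most $\log(2eB)/B$. The excess risk is at most twice this, which is at most $\epsilon$ for some $B=O(\epsilon^{-1}\log(1/\epsilon))$.

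By \citet{bronshtein}, the convex $1$-Lipschitz functions on $[0,1]$ that vanish at $0$ have a cover of radius $u$ in the supremum norm whose size has logarithm $O(u^{-1/2})$. Hence $\cG$ has a cover of radius $\delta/4$ whose size has logarithm $O(\sqrt{B/\delta})$. Finally, $\|g-g'\|_\infty\le\delta/4$ implies that the corresponding densities are within $e^{\delta/2}-1\le\delta$ in $\ell_1$.
\end{proof}

\section{Extended Discussion and Limitations}
\label{app:lim}

The lower bound needs very little misspecification. Apart from the single distribution $P_0$, the proof invokes safety only at distributions within $\ell_1$ distance $4/M$ of the family, as \eqref{eq:Q} shows. Any larger $M$ works too, with the later constants adjusted. So Theorem~\ref{thm:lower} holds if safety is required only at $P_0$ and within a fixed distance of $\cF$, with constants that depend on this distance. Theorem~\ref{thm:exact} does not use $P_0$.

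It does matter that the data may fall wherever the model puts mass. Suppose that data are confined to $[0,1]$ but the model is not. For $(\theta_1,\theta_2)\in[0,1]^2$, take the density $\frac14\exp(-(y-\theta_1)^2-|y-\theta_2|)$ on $[0,1]$, and put the remaining mass on two atoms, one on each side of the interval. Choose their weights to make $\theta_2$ a median and their positions to make $\theta_1$ the mean. MLE in this family is TMO for the square and absolute losses. But every member puts at least three quarters of its mass on impossible values, so the model is never close to being well-specified.

Our bounds concern the size of the family and the population fit, and do not bound the sample complexity of MLE. The quantity we determine up to constants is the entropy at a fixed scale. We do not claim that the parameter count in Corollary~\ref{cor:param} is tight. The proof also uses the square loss to move the quantile. We leave open the corresponding questions for two quantile losses without the mean, and for the square loss of an uncapped, unbounded response.

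\end{document}
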